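# The least informative exponential family in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximal mutual information between a $p$-dimensional parameter and a sample has an expansion whose second term is the logarithm of the Jeffreys integral. When $p$ increases, this term can cancel part of the leading one, and we ask how small it can be. We prove that the multinomial is the unique minimizer among all regular exponential families of dimension $p$. It also uniquely minimizes the maximal information at every finite sample size. The Jeffreys integral exceeds its multinomial value by at least the factor $\mathrm{fl}(K)/(p+1)!$, where $\mathrm{fl}(K)$ counts the flags of the convex support $K$. The minimum is stable, uniformly in $p$. If $K$ is not a simplex, the factor is at least $\pi/2$, and this is attained. If $K$ is a simplex, the factor controls the total variation distance to the multinomial, with a modulus of optimal order.

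**AMS subject classifications:** Primary 62F15, 62B10; secondary 52B05.

**Keywords and phrases:** Jeffreys integral, reference prior, mutual information, increasing dimension, exponential family, flags of a polytope.

## 1. Introduction

Suppose $\theta$ is drawn from a prior $\Pi$ and $X^n=(X_1,\dots,X_n)$ is an IID sample from $P_\theta$, with marginal law $m_n$. The Shannon mutual information (SMI)
$$I(X^n\mid\Pi)=\int D(P_\theta^n\|m_n)\,\Pi(d\theta),$$
where $D$ is relative entropy, was proposed by Lindley (1956) as a measure of what an experiment teaches. Bernardo (1979) defined reference priors by maximizing it. For smooth priors on a compact set in $\mathbb R^p$, Clarke and Barron (1994) proved
$$I(X^n\mid\Pi)=\frac p2\log\frac n{2\pi e}+\int\Pi(\theta)\log\frac{\sqrt{\det F(\theta)}}{\Pi(\theta)}\,d\theta+o(1),\tag{1.1}$$
where $F$ is the Fisher information. Jeffreys' prior maximizes the second term, which then equals $\log\int\sqrt{\det F}$.

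Clarke and Ghosal (2010) extended (1.1) to exponential families with $p$ growing like a power of $n$. In that regime the second term can no longer be treated as a constant. Over the whole parameter space of the multinomial, the Jeffreys integral is
$$V_p^\circ=\frac{\pi^{(p+1)/2}}{\Gamma((p+1)/2)},\qquad \log V_p^\circ=-\frac p2\log p+O(p).$$
The second term is therefore negative and of the same order as the first. The multinomial also stands out in their paper for other reasons: it needs the slowest growth of $p$ among their three examples, and its Jeffreys prior is proper.

This suggests a question. *Can an exponential family of the same dimension be less informative than the multinomial? If not, which families come close when $p$ is large?* We show that the first answer is no, for the Jeffreys integral and for every finite $n$. We answer the second for the Jeffreys integral, with constants that do not depend on $p$.

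The earlier results we know of concern special families or upper bounds. Xie and Barron (1997) found the asymptotic maximal SMI of the full multinomial for fixed $p$. Grünwald and Harremoës (2009) studied finiteness of the information and of the Jeffreys integral when $p=1$. In that case our minimum, $\pi$, is the familiar Fisher–Rao distance between mutually singular laws. Dowty (2014) placed the integral between $\pi^p$ and $\binom Np\pi^p$ for logistic regression with $N$ responses. For finite supports, the integral is proportional to the expected number of positive zeros of a random polynomial system (Edelman and Kostlan, 1995). In that language, Bürgisser, Ergür and Tonelli-Cueto (2019) and Bürgisser (2023) proved general upper bounds. Mathis (2024) gave lower bounds for products and showed that enlarging the support can decrease the density of zeros locally. We know of no earlier determination of the minimum for $p\ge2$.

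Our starting observation is that every maximal chain of faces of the convex support divides the sample space into $p+1$ cells, whose probabilities run through the multinomial exactly once. Chains of faces also underlie Grünbaum's theorem that the boundary of a polytope refines that of a simplex (Grünbaum, 2003, Section 11.1). Their number appears in other volume problems (Schütt, 1991; Vernicos and Walsh, 2021). For the constant $\pi/2$ we adapt the argument of Besicovitch (1952) for the area of a Riemannian square.

Section 2 fixes the setting and Section 3 states the results. Section 4 contains examples, including those that establish sharpness, and Section 5 discusses consequences and limitations. The proofs are in Appendices A–C. Throughout, $d=p+1$, $\|\cdot\|$ is the Euclidean norm, and $\gamma$ is the Gamma$(1/2,1)$ law. The letters $c$ and $C$ denote positive absolute constants whose values may change.

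## 2. Setting and assumptions

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^p$ that is not carried by a hyperplane, and put
$$P_\theta(dx)=e^{\theta^Tx-\psi(\theta)}\nu(dx),\qquad \psi(\theta)=\log\int e^{\theta^Tx}\nu(dx),\qquad F=\psi''.$$
Our only assumption is that the family is *regular*: the set $\Theta=\{\psi<\infty\}$ is nonempty and open. See Brown (1986) for the standard properties of such families. We study
$$V=\int_\Theta\sqrt{\det F(\theta)}\,d\theta,\qquad \rho=\frac V{V_p^\circ},\qquad \mathcal I_n=\sup_\Pi I(X^n\mid\Pi),$$
where the supremum is over all priors on $\Theta$. The family is *multinomial* if $\nu$ has exactly $p+1$ support points. Then $\rho=1$, and we write $\mathcal I_{n,p}^\circ$ for $\mathcal I_n$.

Let $K$ be the closed convex hull of the support of $\nu$. Call the family *polytopal* if $K$ is a polytope and every vertex is an atom of $\nu$. A *flag* of a polytope is a maximal chain of faces: a vertex, an edge containing it, and so on up to $K$. The number $\mathrm{fl}(K)$ of flags is at least $(p+1)!$, its value for a simplex.

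Suppose the family is polytopal and $K$ is a simplex with vertices $v_1,\dots,v_d$. There is a unique $\theta^*$ at which the vertices are equally likely. Define
$$\omega=\frac{P_{\theta^*}(X\text{ is not a vertex})}{P_{\theta^*}(X=v_1)}.\tag{2.1}$$
Thus $\omega=0$ exactly for the multinomial.

It will help to make the sample size Poisson. A *cone model* consists of a pointed polyhedral cone $\mathcal C\subset\mathbb R^d$ with nonempty interior and a finite measure $\nu$ on $\mathcal C\setminus\{0\}$. We require that $\nu$ have bounded support and give positive mass to each extreme ray. Set
$$\Lambda(\eta)=\int e^{\eta^Tx}\nu(dx),\qquad J_\nu(d\eta)=\pi^{-d/2}e^{-\Lambda(\eta)}\sqrt{\det\Lambda''(\eta)}\,d\eta,\qquad \rho(\nu)=J_\nu(\mathbb R^d).\tag{2.2}$$
The number $\rho(\nu)$ is unchanged by invertible linear maps of $x$ and by exponential tilting of $\nu$. If $\nu$ is the sum of two cone models on complementary subspaces, their values of $\rho$ multiply.

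A polytopal family becomes a cone model under $x\mapsto(1,x)$. For $\eta=(s,\theta)$ we have $\Lambda=e^{s+\psi(\theta)}$ and $\det\Lambda''=\Lambda^d\det F(\theta)$. Since $\int e^{-\Lambda}\Lambda^{d/2}ds=\Gamma(d/2)$, the two definitions of $\rho$ agree.

When $K$ is a simplex, barycentric coordinates and a tilt bring this cone model to the form
$$\nu=\sum_{j=1}^d\delta_{e_j}+\nu',\qquad \Lambda=\sum_{j=1}^d\lambda_j+R,\qquad R=\int\lambda^a\,\nu'(da).\tag{2.3}$$
Here $\lambda_j=e^{\eta_j}$ and $\lambda^a=\prod_j\lambda_j^{a_j}$. The measure $\nu'$ has mass $\omega$ and is carried by the probability vectors $a$ other than the unit vectors $e_j$. Because $\lambda^a\le\sum_j\lambda_j$,
$$\sup_\theta P_\theta(X\text{ is not a vertex})\le\omega.\tag{2.4}$$
Conditioning $P_\theta$ on the vertices gives the multinomial, so (2.4) bounds the total variation distance between the two families, uniformly in $\theta$.

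## 3. Statements of results

### 3.1. The Jeffreys integral

**Theorem 3.1.** *If a regular family is not polytopal, then $V=\infty$. If it is polytopal, then*
$$\int_\Theta\sqrt{\det F(\theta)}\,d\theta\ \ge\ \frac{\mathrm{fl}(K)}{(p+1)!}\cdot\frac{\pi^{(p+1)/2}}{\Gamma((p+1)/2)}.\tag{3.1}$$
*In particular, $V\ge V_p^\circ$ for every regular family of dimension $p$.*

*Sketch of proof.* Fix a flag and record only the first of its faces that contains $X$. This statistic has a multinomial law, and its cell probabilities form a global parameterization of the family. Grouping loses Fisher information, so the Jeffreys measure of the family dominates a copy of that of the multinomial. The copies given by different flags overlap. To add them, we weight each by the probability that an IID sequence discovers the faces of $K$ in the order of that flag. These weights sum to at most one, and by symmetry each retains the fraction $1/(p+1)!$ of its copy. Appendices A and C give the full proof.

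The next theorem describes the families near the minimum.

**Theorem 3.2.** *Consider a polytopal family of any dimension $p$.*

*(a) If $K$ is not a simplex, then $\rho\ge\pi/2$. This value is attained for every $p\ge2$.*

*(b) If $K$ is a simplex and $\bar\omega=\min(\omega,1)>0$, then*
$$\rho\ \ge\ 1+c\,\bar\omega\log(e/\bar\omega).\tag{3.2}$$
*For every $p$ and every $\omega\in(0,1]$, some such family has $\rho\le1+C\omega\log(e/\omega)$.*

Hence $V=V_p^\circ$ only for the multinomial. More generally, take any sequence of regular families, with no restriction on their dimensions, for which $\log V-\log V_p^\circ\to0$. By (2.4) and (3.2), their total variation distance from the multinomial tends to zero uniformly over the parameter space.

### 3.2. Finite samples

The same extremal property holds before any limit is taken.

**Theorem 3.3.** *For every regular family of dimension $p$ and every $n\ge1$,*
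$$\mathcal I_n\ge\mathcal I_{n,p}^\circ,$$
*with equality if and only if the family is multinomial. If the family is not polytopal, then $\mathcal I_n=\infty$.*

The factor in (3.1) can also be recovered from the SMI when the family changes with $n$. No moment conditions or bounds on $F$ are needed.

**Theorem 3.4.** *Let $n\ge2$ and suppose that $\epsilon_n=\sqrt{(p+1)^3(\log n)/n}\le c$. Then every polytopal family of dimension $p$ satisfies*
$$\mathcal I_n\ \ge\ \frac p2\log\frac n{2\pi e}+\log V_p^\circ+(1-n^{-5})\log\frac{\mathrm{fl}(K)}{(p+1)!}-C\epsilon_n.$$

The proof, in Appendix B, constructs a prior whose SMI is at least this large.

## 4. Examples

The normal and Dirichlet models considered by Clarke and Ghosal have unbounded $K$, so $V$ and $\mathcal I_n$ are infinite unless the parameter is truncated. The following examples are polytopal.

### 4.1. A two-by-two table with extra cells

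Two independent Bernoulli variables have $V=\pi^2$, while $V_2^\circ=2\pi$. Thus $\rho=\pi/2$. Adjoin $p-2$ further cells with free probabilities. In (2.2) this adds $p-2$ one-point models on complementary axes, each with $\rho=1$. The resulting family has dimension $p$, its convex support has $p+2$ vertices, and $\rho=\pi/2$. This proves the sharpness claim in Theorem 3.2(a).

### 4.2. A multinomial with one intermediate cell

In (2.3), let $\nu'$ put mass $\omega\le1$ at $(e_1+e_2)/2$. Then
$$\det\Lambda''=\Big\{1+\frac\omega4\big(Y+Y^{-1}\big)\Big\}\prod_j\lambda_j,\qquad Y=\sqrt{\lambda_1/\lambda_2}.$$
When the $\lambda_j$ are IID from $\gamma$, both $Y$ and $Y^{-1}$ are half-Cauchy. The function $\sqrt{1+x}-1$ is subadditive and at most $\min(x,\sqrt x)$. Therefore
$$\rho\le E\sqrt{1+\tfrac\omega4(Y+Y^{-1})}\le1+2E\min\big(\omega Y,\sqrt{\omega Y}\big)\le1+C\omega\log(e/\omega).$$
This proves the sharpness claim in Theorem 3.2(b). The left side of (2.4) equals $\omega/(2+\omega)$ here, so the modulus is also optimal in terms of total variation.

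### 4.3. Stacked polytopes

Let $p\ge2$, and build $K$ from $k$ simplices by gluing each new one onto a facet while keeping the polytope convex and simplicial. Then $K$ has $(p-1)k+2$ facets, each with $p!$ flags. We claim that
$$\frac{\mathrm{fl}(K)}{(p+1)!}=\frac{(p-1)k+2}{p+1}\ \le\ \inf_\nu\rho\ \le\ k,\tag{4.1}$$
where $\nu$ ranges over measures with convex support $K$. Thus (3.1) determines $\inf_\nu\log V$ to within $2/(p-1)$, however many vertices $K$ has.

For the upper bound we use a degeneration familiar from Viro's method (see Sturmfels, 1994). Let $x_i\in\mathbb R^d$ be the vertices with a leading coordinate 1 appended. Choose heights $b_i$ that increase rapidly in the order of stacking, so that the lower convex hull of the lifted vertices projects onto the $k$ simplices. Give $x_i$ mass $e^{-sb_i}$ and put $\lambda_i=e^{\eta^Tx_i-sb_i}$. The Cauchy–Binet formula and subadditivity of the square root give
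$$\rho\le\sum_S E_S\exp\Big(-\sum_{i\notin S}\lambda_i\Big).$$
Here $S$ runs over the bases among the $x_i$, and under $E_S$ the $\lambda_j$, $j\in S$, are IID from $\gamma$. If $S$ is not one of the $k$ simplices, some vertex $x_i=\sum_{j\in S}a_jx_j$ has $b_i<\sum_ja_jb_j$. Then $\lambda_i\to\infty$ as $s\to\infty$, and the term tends to zero. Each remaining term is at most one, which proves (4.1).

### 4.4. Regression and log-linear models

Consider logistic regression with $N\ge p\ge2$ covariate vectors, any $p$ of which are linearly independent. Here $K$ is a zonotope with $2\binom N{p-1}$ facets. Each facet is a parallelotope with $2^{p-1}(p-1)!$ flags, so
$$V\ge\frac{2^p}{p(p+1)}\binom N{p-1}V_p^\circ.$$
For fixed $p$, this is within a factor of order $N$ of Dowty's upper bound.

Next let the log-probabilities of $t>p$ categories be a polynomial of degree $p$ in their distinct scores. Then $K$ is a cyclic polytope. It is simplicial and has at least $\binom{t-\lceil p/2\rceil}{\lfloor p/2\rfloor}$ facets (Grünbaum, 2003, Section 4.7). For any scores and any base measure charging all the categories,
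$$\rho\ge\frac1{p+1}\binom{t-\lceil p/2\rceil}{\lfloor p/2\rfloor}.\tag{4.2}$$

## 5. Discussion

The ordered reference priors of Berger and Bernardo (1992) for the multinomial depend on an ordering of the cells. Flags extend this notion to all polytopal families. In these terms, (3.1) says that the multinomial has the smallest Jeffreys integral per ordering.

The results also bound the number of real zeros of random equations. Take $p$ independent equations $\sum_{a\in A}\xi_{i,a}z^a=0$ in $z\in(0,\infty)^p$. Here $A$ is finite with $p$-dimensional convex hull $K$, and the $\xi_{i,a}$ are independent $N(0,\sigma_a^2)$ with $\sigma_a>0$. By Theorem 7.1 of Edelman and Kostlan (1995), the expected number of solutions is $2^{-p}\rho$, computed for $\nu=\sum_a\sigma_a^2\delta_a$. It is therefore at least $2^{-p}\mathrm{fl}(K)/(p+1)!$, whatever the variances. For $t$ exponents on the moment curve and fixed $p$, (4.2) gives a lower bound of order $t^{\lfloor p/2\rfloor}$.

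Our bounds concern the whole parameter space. On a fixed ball of natural parameters, shrinking $X$ makes the Jeffreys integral arbitrarily small. Regularity cannot simply be dropped either: the measure $\delta_0+\varepsilon e^{-|x|}(1+x^4)^{-1}dx$ has $\Theta=[-1,1]$ and $V=O(\sqrt\varepsilon)$.

We do not claim that polytopal families always have proper Jeffreys priors. An example of Grünwald and Harremoës (2009) shows that the integral can diverge at an endpoint carrying an atom. Nor is (3.1) nearly sharp for every polytope. For the unit cube, Hadamard's inequality in the mean parameterization gives $V\ge\pi^p$, which is much larger when $p$ is large. We have not determined the exact infimum for a general $K$.

## 6. Appendix A: Proofs of Theorems 3.1 and 3.2

We work with general cone models, because this class is closed under passing to faces and quotients.

Let $G$ be a proper nonzero face of $\mathcal C$. Choose coordinates $x=(x',x'')$ in which the span of $G$ is $\{x''=0\}$, and split $\eta=(\eta',\eta'')$ accordingly. The restriction $\nu_G$ is a cone model on $G$. Let $\nu_{\eta'}$ be the image of $e^{\eta'^Tx'}1_{\{x\notin G\}}\nu(dx)$ under $x\mapsto x''$. It is a cone model on the projected cone $\mathcal C/G$, since each extreme ray of $\mathcal C/G$ is the image of an extreme ray of $\mathcal C$ outside $G$.

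**Lemma 6.1.** $J_\nu(d\eta)\ge J_{\nu_G}(d\eta')\,J_{\nu_{\eta'}}(d\eta'')$.

*Proof.* With the obvious notation, $\Lambda(\eta)=\Lambda_G(\eta')+\Lambda_{\eta'}(\eta'')$. Let $H$ be the Hessian of the second summand in all of $\eta$. It is positive semidefinite, and its block $H_{22}=\Lambda_{\eta'}''$ is positive definite. Hence
$$\det\Lambda''=\det H_{22}\,\det\big(\Lambda_G''+H_{11}-H_{12}H_{22}^{-1}H_{21}\big)\ge\det H_{22}\,\det\Lambda_G''.$$
Substitute this in (2.2). □

Write a flag $\Phi$ of $\mathcal C$ as $\{0\}=G_0\subset G_1\subset\dots\subset G_d=\mathcal C$. Its *cells* and their intensities are
$$B_j=G_j\setminus G_{j-1},\qquad M_j(\eta)=\int_{B_j}e^{\eta^Tx}\nu(dx),\qquad j=1,\dots,d.$$
We add a superscript $\Phi$ when needed. Take a basis whose $j$th vector lies in $B_j$, and write $\partial_j=\partial/\partial\eta_j$ in the dual coordinates.

**Lemma 6.2.** *The map $M=(M_1,\dots,M_d)$ is a diffeomorphism of $\mathbb R^d$ onto $(0,\infty)^d$, and*
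$$J_\nu(d\eta)\ \ge\ \prod_{j=1}^d\pi^{-1/2}e^{-M_j}\sqrt{\partial_j^2M_j}\,d\eta_j\ \ge\ \prod_{j=1}^d\gamma(dM_j).\tag{6.1}$$
*The second inequality holds factor by factor, with $dM_j$ read as $\partial_jM_j\,d\eta_j$.*

*Proof.* Since $G_{j-1}$ is a facet of $G_j$, every $x\in B_j$ has $x_j>0$ and $x_i=0$ for $i>j$. Also $\nu(B_j)>0$, because $G_j$ has an extreme ray outside $G_{j-1}$. So $M_j$ depends only on $\eta_1,\dots,\eta_j$, has $\partial_jM_j>0$, and increases from $0$ to $\infty$ with $\eta_j$. This triangular structure proves the first assertion.

The first inequality follows by applying Lemma 6.1 successively to $G_{d-1},\dots,G_1$. The second is the Cauchy–Schwarz inequality $M_j\,\partial_j^2M_j\ge(\partial_jM_j)^2$. □

In particular, $\rho(\nu)\ge1$ for every cone model. Lemma 6.1 then gives
$$\rho(\nu)\ge\rho(\nu_G),\qquad \rho(\nu)\ge\inf_{\eta'}\rho(\nu_{\eta'}).\tag{6.2}$$

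For $m\in(0,\infty)^d$ define
$$w(m)=\prod_{j=1}^d\frac{m_j}{m_j+\dots+m_d},$$
and put $w(m)=0$ if some coordinate vanishes. For positive $m$, this is the probability of the order $1,\dots,d$ in size-biased sampling without replacement (Plackett, 1975). Its sum over the $d!$ permutations of $m$ is therefore one.

**Lemma 6.3.** *For every finite measure $P$ on $\mathcal C\setminus\{0\}$,*
$$\sum_\Phi w\big(P(B_1^\Phi),\dots,P(B_d^\Phi)\big)\le1.$$

*Proof.* The $j$th factor of the summand is $P(G_j\setminus G_{j-1})/P(\mathcal C\setminus G_{j-1})$, with $0/0$ read as zero. For fixed $G_{j-1}$, two different choices of $G_j$ intersect exactly in $G_{j-1}$. The sum of this factor over $G_j$ is thus at most one. Sum over $G_d,G_{d-1},\dots,G_1$ in that order. □

**Proof of Theorem 3.1.** Lemma 8.2 proves the first assertion. For any cone model, apply Lemma 6.3 to $e^{\eta^Tx}\nu(dx)$ and then use (6.1):
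$$\rho(\nu)\ge\sum_\Phi\int w(M^\Phi)\,dJ_\nu\ge\sum_\Phi\int w\,d\gamma^{\otimes d}=\frac{\mathrm{fl}(\mathcal C)}{d!}.\tag{6.3}$$
The last step uses the symmetry of $\gamma^{\otimes d}$. The flags of $K$ correspond to those of the cone over $K$, so (3.1) follows. □

**Lemma 6.4.** *If $d=3$ and $\mathcal C$ has at least four extreme rays, then $\rho(\nu)\ge\pi/2$.*

*Proof.* With five or more rays, (6.3) gives $\rho\ge5/3>\pi/2$. With four, a linear map makes $\mathcal C=\{0\le x_2\le x_1,\ 0\le x_3\le x_1\}$. Let $\alpha(\eta)$ and $\beta(\eta)$ be the means of $x_2/x_1$ and $x_3/x_1$ under the probability measure $\Lambda^{-1}e^{\eta^Tx}\nu(dx)$.

We first show that $(\Lambda,\alpha,\beta)$ takes every value in $(0,\infty)\times(0,1)^2$. For $y$ in the interior of $\mathcal C$, consider the finite convex function
$$f(\eta)=\int\frac{e^{\eta^Tx}-1}{x_1}\,\nu(dx)-\eta^Ty,\qquad \nabla f=(\Lambda,\Lambda\alpha,\Lambda\beta)-y.$$
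Fix $v\ne0$ and let $s\to\infty$. If $v^Tx>0$ on some extreme ray, the derivative of $f(sv)$ tends to $+\infty$. Otherwise it tends to $-v^Ty>0$, by dominated convergence. Hence $f$ has a minimizer, at which $(\Lambda,\Lambda\alpha,\Lambda\beta)=y$.

Now measure gradients by $|z|_*^2=z^T(\Lambda'')^{-1}z$. A random variable in $[0,1]$ with mean $\alpha$ has variance at most $\alpha(1-\alpha)$, so Cauchy–Schwarz gives
$$|\nabla\Lambda|_*^2\le\Lambda,\qquad|\nabla\alpha|_*^2\le\frac{\alpha(1-\alpha)}\Lambda,\qquad|\nabla\beta|_*^2\le\frac{\beta(1-\beta)}\Lambda.$$
By Hadamard's inequality,
$$\sqrt{\det\Lambda''}\ \ge\ \Big|\det\frac{\partial(\Lambda,\alpha,\beta)}{\partial\eta}\Big|\,\frac{\sqrt\Lambda}{\sqrt{\alpha(1-\alpha)\beta(1-\beta)}}.$$
The area formula yields $\rho(\nu)\ge\pi^{-3/2}\,\Gamma(3/2)\,\pi^2=\pi/2$. □

**Proof of Theorem 3.2(a).** We show by induction on $d$ that $\rho(\nu)\ge\pi/2$ whenever the cross-section of $\mathcal C$ is not a simplex. This requires $d\ge3$, and Lemma 6.4 is the case $d=3$. A polytope of dimension at least three that is both simple and simplicial is a simplex. So for $d\ge4$, either a facet of $\mathcal C$ or the quotient of $\mathcal C$ by an extreme ray has a cross-section that is not a simplex. Apply the induction hypothesis and (6.2). Sharpness was shown in Section 4.1. □

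For part (b), use the form (2.3) and the flag $G_j=\{a\ge0:a_i=0\text{ for }i>j\}$. Then $M_j=\lambda_j+R_j$, where $R_j=\int_{B_j}\lambda^a\nu'(da)$. The $j$th factor in the middle of (6.1) equals
$$e^{-R_j}\sqrt{1+A_j}\ \gamma(d\lambda_j),\qquad A_j=\partial_j^2R_j/\lambda_j\ge0.\tag{6.4}$$

In the rest of this appendix, $E$ and $\Pr$ refer to $\lambda_1,\dots,\lambda_d$ IID from $\gamma$. Let $\xi$ be a measure of mass $m>0$ on probability vectors, and let $S=\int\lambda^a\xi(da)$. Then
$$ES\le m,\qquad \Pr(S\ge e^{-5}m)\ge\tfrac12.\tag{6.5}$$
Both bounds remain true if one $\lambda_j$ is fixed at 1. The first follows from $\lambda^a\le\sum_ia_i\lambda_i$. For the second, Jensen's inequality gives $\log(m/S)\le\sum_i\bar a_i\log^+(1/\lambda_i)$, where $\bar a$ is the mean of $\xi/m$. The right side has expectation at most $4/\sqrt\pi<5/2$, so Markov's inequality applies.

**Lemma 6.5.** *There is an absolute constant $\omega_0\in(0,1/8]$ such that $\rho\ge1+c\,\omega\log(e/\omega)$ whenever $0<\omega\le2\omega_0$.*

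*Proof.* Assume $\omega\le1/4$. If a probability vector is not a vertex, its first or its last nonzero coordinate is at most $1/2$. Let $W$ be the set of vectors whose last nonzero coordinate is at most $1/2$. After reversing the coordinates if necessary, $\nu'(W)\ge\omega/2$. Put $\omega_j=\nu'(W\cap B_j)$. By (6.1), (6.4) and (6.5),
$$\rho\ge E\Big[e^{-R}\prod_j\sqrt{1+A_j}\Big]\ge1-\omega+\sum_jE\big[e^{-R}\big(\sqrt{1+A_j}-1\big)\big].\tag{6.6}$$

Fix $j$ with $\omega_j>0$, and condition on the $\lambda_i$ with $i\ne j$. Write $\lambda_j=y^2$ and
$$u(y)=\Big(\int_{W\cap B_j}\lambda^a\,\nu'(da)\Big)^{1/2},\qquad b=e^{-5}\omega_j.$$
By (6.5), with probability at least $1/4$ we have both $u(1)^2\ge b$ and $R|_{y=1}\le1$. Work on this event, and let $0<y\le1$. Then $R\le1$. Since $0<a_j\le1/2$ on $W\cap B_j$, we have $u(0+)=0$ and $u(y)\ge\sqrt{by}$. Also $\partial_j=(y/2)\,d/dy$, so Cauchy–Schwarz gives
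$$A_j\ge\frac{\{\partial_j(u^2)\}^2}{y^2u^2}=u'(y)^2.$$

Let $\phi(y)=\frac14\min(1,\sqrt{b/y})$. Then
$$\sqrt{1+u'^2}\ge u'\phi+\sqrt{1-\phi^2}\ge1+u'\phi-\phi^2.$$
Because $\phi$ is nonincreasing, $\int_0^1u'\phi=u(1)\phi(1)-\int_0^1u\phi'$ can only decrease when $u$ is replaced by $\sqrt{by}$. Hence
$$\int_0^1\big(\sqrt{1+A_j}-1\big)dy\ge\Big(\frac b4+\frac b8\log\frac1b\Big)-\Big(\frac b{16}+\frac b{16}\log\frac1b\Big)\ge\frac b{16}\log\frac1\omega.$$

The density of $y$ exceeds $e^{-1}$ on $(0,1)$. Summing over $j$ in (6.6) gives
$$\rho\ge1-\omega+\frac{e^{-7}}{128}\,\omega\log\frac1\omega.$$
Choose $\omega_0$ small enough that the last term is at least $2\omega$ when $\omega\le2\omega_0$. □

**Proof of Theorem 3.2(b).** By Lemma 6.5, it suffices to prove $\rho\ge1+c$ when $\omega>2\omega_0$. Let $k$ be the first index with $\nu'(G_k)\ge\omega_0$. By (6.2) we may replace $\nu$ by its restriction to $G_k$, and so assume $k=d$. If the mass of $\nu'$ is now at most $2\omega_0$, Lemma 6.5 finishes the proof. Otherwise
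$$\nu'(G_{d-1})<\omega_0<\nu'(B_d).$$

Since $M_d\ge\lambda_d$, the three sets
$$\{\lambda_d>1\},\qquad\{M_d\le1\},\qquad\{\lambda_d\le1<M_d\}$$
are disjoint. Applying (6.1) to a flag that starts with the ray through $e_d$, the first has $J_\nu$-measure at least $\gamma((1,\infty))$. Applying it to the present flag, the second has measure at least $\gamma((0,1])$. These two bounds add to one.

For the third set, bound the first $d-1$ factors in (6.1) below by $e^{-R_j}\gamma(d\lambda_j)$ and the last by $\gamma(dM_d)$. With $S=R_d|_{\lambda_d=1}$, its measure is at least
$$E\big[e^{-R_1-\dots-R_{d-1}}\,\gamma((1,1+S])\big]\ \ge\ \frac1{4e}\,\gamma\big((1,1+e^{-5}\omega_0]\big),$$
by (6.5). This is a positive absolute constant. Sharpness was shown in Section 4.2. □

## 7. Appendix B: Proofs of Theorems 3.3 and 3.4

We use the following form of the redundancy–capacity theorem (Kemperman, 1974). Every probability measure $Q$ on the sample space satisfies $\sup_\theta D(P_\theta^n\|Q)\ge\mathcal I_n$. If $\mathcal I_n<\infty$, exactly one $Q$ gives equality. We call it the *minimax law*.

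For a polytopal family, regard the cells of a flag as a partition of $K$. Replacing $\eta=(s,\theta)$ by $(s+t,\theta)$ multiplies $M$ by $e^t$. Lemma 6.2 therefore shows that
$$\theta\mapsto q^\Phi(\theta)=\big(P_\theta(B_1^\Phi),\dots,P_\theta(B_d^\Phi)\big)\tag{7.1}$$
is a diffeomorphism onto the open probability simplex.

**Proof of Theorem 3.3.** We may assume $\mathcal I_n<\infty$, in which case the family is polytopal by Lemma 8.2. Let $Q$ be its minimax law, with first marginal $Q_1$. Let $Q^\Phi$ be the law under $Q$ of the $n$ cell labels for the flag $\Phi$. By data processing and (7.1),
$$\mathcal I_{n,p}^\circ\le\sup_qD(q^{\otimes n}\|Q^\Phi)\le\mathcal I_n.$$

Suppose equality holds. Then every $Q^\Phi$ is the minimax law of the multinomial. By uniqueness, that law is invariant under relabelling the cells, so $Q_1(B_1^\Phi)=1/d$. Every vertex of $K$ is the first cell of some flag, and there are at least $d$ vertices. Hence there are exactly $d$, and they carry $Q_1$. Since $D(P_\theta\|Q_1)<\infty$, they also carry $\nu$. □

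**Proof of Theorem 3.4.** Let $A=\{q:\min_jq_j\ge48(\log n)/n\}$, and let $a_n$ be its probability under Dirichlet$(\frac12,\dots,\frac12)$. Under this law, each $q_j$ has density at most $C\sqrt{d/s}$ at $s\in(0,1/2)$. Integrating gives
$$1-a_n\le C\epsilon_n,\qquad E\Big[1_A\sum_j\frac1{nq_j}\Big]\le C\epsilon_n.\tag{7.2}$$
Take $c$ small enough that $a_n\ge1/2$ and $d\le n$.

Choose $\Phi$ uniformly among the flags. Independently, draw $q$ from
$$g(q)=\frac{d!\,w(q)\,1_A(q)}{a_nV_p^\circ}\prod_jq_j^{-1/2}.$$
This is a probability density. It integrates symmetric functions exactly as the Dirichlet law conditioned on $A$ does. Let $\theta$ solve $q^\Phi(\theta)=q$, and let $\Pi$ be its law. Then $I(X^n\mid\Pi)$ is the mutual information between $(\Phi,q)$ and $X^n$. Expectations below refer to this joint law.

Let $N=N^\Phi$ be the vector of cell counts. Define
$$r(\Phi,q\mid X^n)=w(N)\,\frac{\Gamma(n)}{\prod_j\Gamma(N_j)}\prod_jq_j^{N_j-1}$$
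when all counts are positive, and $r=0$ otherwise. Lemma 6.3, applied to the empirical measure, shows that $r$ has total mass at most one in $(\Phi,q)$. Put $e^T=\mathrm{fl}(K)\,r/g$. The relative entropy of the posterior with respect to a mixture of $r$ and the prior is nonnegative. This gives the variational bound of Barber and Agakov (2003),
$$I(X^n\mid\Pi)\ge E\log\big\{(1-n^{-1})e^T+n^{-1}\big\}.$$
Let $H$ be the event that $N_j\ge nq_j/2$ for all $j$. Chernoff's bound gives $\Pr(H^c)\le dn^{-6}\le n^{-5}$, so
$$I(X^n\mid\Pi)\ge E[T1_H]-C/n.\tag{7.3}$$

Define $z_j$ and $y_j$ by $N_j=nq_j(1+z_j)$ and $\sum_{i\ge j}N_i=n(1+y_j)\sum_{i\ge j}q_i$. Set
$$T_0=\frac p2\log\frac n{2\pi e}+\log V_p^\circ+\log\frac{\mathrm{fl}(K)}{d!}+\log a_n.$$
On $H$, Stirling's bounds yield
$$T-T_0\ge\frac p2-\sum_jN_j\log(1+z_j)+\frac32\sum_j\log(1+z_j)-\sum_j\log(1+y_j)-\sum_j\frac1{12N_j}.$$
For $z\ge-1/2$ we have $z-z^2\le\log(1+z)\le z-z^2/2+z^3/3$. Also $\log(1+y_j)\le y_j$ and $\sum_jq_jz_j=0$. Thus $T-T_0\ge Z$ on $H$, where
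$$Z=\frac p2-\sum_jnq_j\Big(\frac{z_j^2}2-\frac{z_j^3}6+\frac{z_j^4}3\Big)+\frac32\sum_j(z_j-z_j^2)-\sum_jy_j-\sum_j\frac1{6nq_j}.$$

Given $(\Phi,q)$, the $z_j$ and $y_j$ are centered and $nq_j\ge1$. The binomial moment formulas give
$$\sum_jnq_jEz_j^2=p,\qquad |Ez_j^3|\le(nq_j)^{-2},\qquad Ez_j^{2k}\le C(nq_j)^{-k}\ \ (k\le4),\qquad Ey_j^2\le1.$$
Averaging over $q$ and using (7.2), we get $EZ\ge-C\epsilon_n$ and $EZ^2\le Cd^2$. Therefore
$$E[T1_H]\ge T_0-n^{-5}\max(T_0,0)-C\epsilon_n-Cdn^{-5/2}.$$
Finally, $\max(T_0,0)\le\log(\mathrm{fl}(K)/d!)+Cd\log n$ and $\log a_n\ge-C\epsilon_n$. Substitution in (7.3) completes the proof. □

## 8. Appendix C: Reduction to polytopes

Write $\psi^*(u)=\sup_\theta\{\theta^Tu-\psi(\theta)\}$, and let $h_S(u)=\sup_{x\in S}u^Tx$ be the support function of a set $S$.

**Lemma 8.1.** *There are $L_p,\kappa_p>0$, depending only on $p$, with the following property. For every regular family and every $u$ in the interior of $K$, the set*
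$$U=\{\theta:\psi(\theta)-\theta^Tu+\psi^*(u)\le L_p\}$$
*satisfies $\int_U\sqrt{\det F}\ge\kappa_p$.*

*Proof.* Translate $X$ and rescale $\nu$ so that $u=0$ and $\min\psi=\psi(\theta_0)=0$. By regularity, $U$ is a compact convex subset of $\Theta$ with nonempty interior, and $\psi=L_p$ on its boundary. On $U'=(\theta_0+U)/2$, convexity gives $\psi\le L_p/2$.

By John's theorem, after an affine change of parameter $U'$ contains the unit ball and lies in the concentric ball of radius $p$. Then $U$ lies in the ball of radius $3p$. This change amounts to a linear map of $X$ and a tilt of $\nu$, and it preserves the integral.

For $\theta\in\partial U$ and $\theta'=\pm e_j$, Markov's inequality gives
$$P_\theta\big((\theta'-\theta)^TX\ge0\big)\le e^{\psi(\theta')-\psi(\theta)}\le e^{-L_p/2}.$$
So $\theta^TX>\max_j|X_j|\ge\|X\|/\sqrt p$, except with probability at most $\delta=2pe^{-L_p/2}$. Let $g(x)=x/\|x\|$, with $g(0)=0$, and let $m(\theta)=E_\theta g(X)$. If $L_p$ is large enough, then on $\partial U$,
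$$\theta^Tm(\theta)\ge\frac{1-\delta}{\sqrt p}-3p\delta\ge\frac1{2\sqrt p}.$$

For $\|z\|\le1/(6p^{3/2})$ it follows that $\theta^T(m(\theta)-z)\ge0$ on $\partial U$. A continuous vector field on $U$ with this property has a zero (Ortega and Rheinboldt, 1970, Theorem 6.3.4). Hence $m(U)$ contains the ball of radius $1/(6p^{3/2})$. Since $\|g\|\le1$,
$$|\det m'(\theta)|=|\det\mathrm{Cov}_\theta(g(X),X)|\le\sqrt{\det F(\theta)}.$$
By the area formula, we may take $\kappa_p$ to be the volume of that ball. □

**Lemma 8.2.** *A regular family is polytopal if $V<\infty$, or if $\mathcal I_n<\infty$ for some $n$.*

*Proof.* By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points. It therefore suffices to show that $K$ is compact and has finitely many exposed points, all of them atoms.

Suppose $V<\infty$. Choose a compact $S\subset\Theta$ outside which the Jeffreys integral is less than $\kappa_p$. Every set $U$ in Lemma 8.1 meets $S$, so $\psi^*\le h_S+b_1$ on the interior of $K$, for some constant $b_1$. A closed $r$-neighborhood of $S$ lies in $\Theta$ for some $r>0$, which gives $\psi^*(u)\ge h_S(u)+r\|u\|-b_2$ for another constant $b_2$. Together, these bounds show that $K$ is compact and that $\psi^*$ is at most some constant $b$ on its interior. Hence $\nu$ is finite and $\psi\ge h_K-b$. If the direction $v$ exposes the point $x$, then
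$$\nu(\{x\})=\lim_{s\to\infty}e^{\psi(sv)-sh_K(v)}\ge e^{-b}.$$
There can be only finitely many such points.

Now suppose $\mathcal I_n<\infty$, and let $Q_1$ be the first marginal of the minimax law. For every event $A$,
$$\mathcal I_n\ge D(P_\theta\|Q_1)\ge P_\theta(A)\log\frac1{Q_1(A)}-\log2.$$
Thus there is a $\delta>0$ such that
$$P_\theta(A)\ge\tfrac12\text{ for some }\theta\quad\Longrightarrow\quad Q_1(A)\ge\delta.\tag{8.1}$$

If $K$ were unbounded, some sequence $P_{\theta_k}$ would give vanishing mass to every bounded set. When $\Theta\ne\mathbb R^p$, let $\theta_k$ tend to a boundary point, so that $\psi(\theta_k)\to\infty$. When $\Theta=\mathbb R^p$, take $\theta_k=kv$ with $h_K(v)=\infty$. Either case contradicts (8.1) for the complement of a large ball. So $K$ is compact and $\Theta=\mathbb R^p$.

If $v$ exposes $x$, then $P_{sv}$ converges weakly to $\delta_x$ as $s\to\infty$. If $x$ were not an atom of $\nu$, (8.1) would give mass at least $\delta$ to every punctured neighborhood of $x$ under $Q_1$, which is impossible. So $x$ is an atom and $P_{sv}(\{x\})\to1$. Then $Q_1(\{x\})\ge\delta$ by (8.1), and there are at most $1/\delta$ exposed points. □

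## References

Barber, D. and F. Agakov (2003). The IM algorithm: a variational approach to information maximization. *Advances in Neural Information Processing Systems 16*.

Berger, J. O. and J. M. Bernardo (1992). Ordered group reference priors with application to the multinomial problem. *Biometrika 79*, 25–37.

Bernardo, J. M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. B 41*, 113–147.

Besicovitch, A. S. (1952). On two problems of Loewner. *J. London Math. Soc. 27*, 141–144.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Hayward: Institute of Mathematical Statistics.

Bürgisser, P. (2023). Real zeros of mixed random fewnomial systems. *Proc. ISSAC 2023*. arXiv:2301.00273.

Bürgisser, P., A. A. Ergür, and J. Tonelli-Cueto (2019). On the number of real zeros of random fewnomials. *SIAM J. Appl. Algebra Geom. 3*, 721–732.

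Clarke, B. and A. Barron (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference 41*, 37–60.

Clarke, B. and S. Ghosal (2010). Reference priors for exponential families with increasing dimension. *Electron. J. Statist. 4*, 737–780.

Dowty, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

Edelman, A. and E. Kostlan (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc. 32*, 1–37.

Grünbaum, B. (2003). *Convex Polytopes*, 2nd ed. New York: Springer.

Grünwald, P. and P. Harremoës (2009). Regret and Jeffreys integrals in exp. families. arXiv:0903.5399.

Kemperman, J. H. B. (1974). On the Shannon capacity of an arbitrary channel. *Indag. Math. 36*, 101–115.

Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist. 27*, 986–1005.

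Mathis, L. (2024). Real Gaussian exponential sums via a real moment map. Preprint.

Ortega, J. and W. Rheinboldt (1970). *Iterative Solution of Nonlinear Equations in Several Variables*. New York: Academic Press.

Plackett, R. L. (1975). The analysis of permutations. *Appl. Statist. 24*, 193–202.

Schütt, C. (1991). The convex floating body and polyhedral approximation. *Israel J. Math. 73*, 65–77.

Sturmfels, B. (1994). On the number of real roots of a sparse polynomial system. *Fields Inst. Commun. 3*, 137–143.

Vernicos, C. and C. Walsh (2021). Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Ann. Sci. Éc. Norm. Supér. 54*.

Xie, Q. and A. Barron (1997). Minimax redundancy for the class of memoryless sources. *IEEE Trans. Inform. Theory 43*, 646–657.
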